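# Every Nonempty Computably Enumerable Set Is a Set of Approximate Degrees of a Generalized Mixed Quasi-variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** The degree of a generalized mixed quasi-variational inequality is defined through an $\epsilon$-approximate selection of its operator, with $\epsilon$ sufficiently small. We study the set of degrees given by all such selections on the closed unit ball of $\mathbb R^n$, $n\ge2$, when none of them produces a boundary solution. The constraint sets vary continuously and have nonempty interior, and some boundary point is strictly feasible. We show that every nonempty computably enumerable set $A\subset\mathbb Z$ occurs, for a polynomial operator with a local bound independent of $A$. It occurs with $\epsilon$ of order $\kappa(A)^{-1/(2n)}$, where $\kappa(A)$ is the size of the shortest program that lists $A$. For computable constraint and objective data, and for sets of degrees that persist from $\epsilon/2$ to $\epsilon$, no other set and no larger order of $\epsilon$ is possible. For such data, this determines up to constants the largest $\epsilon$ that can suffice to define a given degree.

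**Keywords** Degree theory · Generalized mixed quasi-variational inequality · Approximate selection · Kolmogorov complexity · Braid group

**Mathematics Subject Classification** 49J40 · 47H11 · 54C65 · 68Q30

## 1 Introduction

Quasi-variational inequalities describe equilibria in which the feasible set depends on the unknown, such as generalized Nash equilibria; see [1,2]. Nonsmooth costs add a set-valued operator and a convex term. The result is the generalized mixed quasi-variational inequality (GMQVI). Topological degree is a standard tool for proving that such problems have solutions and that the solutions survive perturbations.

Cellina [3] shows that the graph of an upper semicontinuous convex-valued mapping has a continuous single-valued graph in its $\epsilon$-neighborhood. Cellina and Lasota [4] define a degree by means of these approximate selections. Kien et al. [5] adapt the construction to generalized variational inequalities, and Wang, Xiao and Chen [6] extend it to the GMQVI. The construction in [6] rests on Lemma 3.2 of that paper, which provides two thresholds. Below the first, the approximate problems have no solution on the boundary. Below the second, they all have the same degree. Both are obtained by compactness. It is natural to ask whether the first threshold already suffices, and how large the second can be.

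For uniform perturbations, the first question has a positive answer, because the perturbed operators form a convex set. In that setting the degree is computable [7], and robust solvability of piecewise linear square systems is decidable [8]. Approximate selections reduce to uniform perturbations only at a cost that depends on a modulus of continuity of the operator, and an upper semicontinuous operator need not have one. Recent work on graph approximations [9,10] concerns their existence. We know of no earlier description of their degrees at a fixed $\epsilon$.

In this paper, we answer both questions on the unit ball of $\mathbb R^n$, for continuous constraints with nonempty interior. The first threshold always suffices if and only if $n=1$ or no boundary point is strictly feasible. In every other case, the degrees below the first threshold can form any nonempty computably enumerable set $A$. This happens for polynomial operators with a fixed local bound, at a scale $\epsilon$ of order $\kappa(A)^{-1/(2n)}$, where $\kappa(A)$ is the size of a shortest program listing $A$. The second threshold cannot then be computed within any constant factor. If the generalized $f$-projection is computable, there is a matching converse for sets of degrees that persist from $\epsilon/2$ to $\epsilon$. In particular, the best second threshold for problems of degree $N$ is governed by the Kolmogorov complexity of $N$. The converse concerns approximate selections on the closed ball; see Remark 3.1.

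We use several known ideas. The transfer of noncomputability from group theory to quantitative geometry follows Nabutovsky and Weinberger [11,12]. The encoding of an enumerable set in an amalgam is Higman's [13]. We also use Mihailova's fiber product [14], in the spirit of its applications to automorphisms of free groups [15] and to braids [16,17]. Our construction makes the approximate selections of one planar mapping solve an equation in a free group, and reads an exponent of the solution as their degree.

Section 2 fixes the notation and recalls the results that we need. Section 3 contains the construction and its converse. Section 4 applies them to the two thresholds.

## 2 Preliminaries

Let $\Omega$ be the open unit ball of $\mathbb R^n$ and $\mathbb B=\mathrm{cl}\,\Omega$. We write $B(x,r)$ for an open ball and $d$ for the Brouwer degree. Throughout, $f:\mathbb R^n\to\mathbb R$ is convex, and $K:\mathbb B\rightrightarrows\mathbb R^n$ is continuous (inner and outer semicontinuous) with nonempty, closed and convex values. An *operator* is an upper semicontinuous mapping $F:\mathbb R^n\rightrightarrows\mathbb R^n$ with nonempty, compact and convex values. The GMQVI asks for $x\in K(x)$ and $x^*\in F(x)$ with

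$$\langle x^*,y-x\rangle+f(y)-f(x)\ge0,\quad\forall\,y\in K(x).\tag{1}$$

The generalized $f$-projection $q=\Pi^f_{K(x)}(z)$ is the unique point of $K(x)$ such that

$$\langle q-z,y-q\rangle+f(y)-f(q)\ge0,\quad\forall\,y\in K(x).\tag{2}$$

It is continuous in $(x,z)$; see [6, Lemmas 2.1 and 2.4]. For a continuous $g:\mathbb B\to\mathbb R^n$, put

$$\Phi_g(x)=x-\Pi^f_{K(x)}(x-g(x)).$$

A point $x$ is *strictly feasible* if $x\in\mathrm{int}\,K(x)$. The set $\{(x,y):y\in\mathrm{int}\,K(x)\}$ is open in $\mathbb B\times\mathbb R^n$, as one sees by enclosing $y$ in the interior of a simplex with vertices in $K(x)$.

**Definition 2.1** Let $C$ be a set-valued mapping. A continuous mapping $g$ on a set $E$ is an *$\epsilon$-approximation* of $C$ on $E$ if every $x\in E$ admits $x'$ and $z\in C(x')$ with $\|x'-x\|<\epsilon$ and $\|z-g(x)\|<\epsilon$.

**Definition 2.2** A number $\epsilon\in\,]0,1]$ is *admissible* for an operator $F$ if $0\notin\Phi_g(\partial\Omega)$ for every $\epsilon$-approximation $g$ of $F$ on $\mathbb B$. In that case, the set of *approximate degrees* is

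$$D_\epsilon(F)=\{d(\Phi_g,\Omega,0): g\text{ is an }\epsilon\text{-approximation of }F\text{ on }\mathbb B\}.$$

We denote by $\bar\epsilon(F)$ the supremum of the admissible $\epsilon$ for which $D_\epsilon(F)$ is a singleton.

The set $D_\epsilon(F)$ is nonempty by Cellina's theorem [3]. It increases with $\epsilon$ and depends only on the restriction of $F$ to $2\mathbb B$. In this notation, Lemma 3.2 of [6] takes the following form.

**Lemma 2.1** *If (1) has no solution on $\partial\Omega$, then every small $\epsilon$ is admissible, and $D_\epsilon(F)$ is a singleton.*

*Proof* Otherwise, homotopy invariance gives $\epsilon_j\to0$, $\epsilon_j$-approximations $g_j,g_j'$, numbers $t_j\in[0,1]$ and points $x_j\in\partial\Omega$ with $\Phi_{t_jg_j+(1-t_j)g_j'}(x_j)=0$. Along a subsequence, $t_j$ converges, $x_j\to x$, and $g_j(x_j)$ and $g_j'(x_j)$ tend to points of the convex set $F(x)$. Hence $x=\Pi^f_{K(x)}(x-z)$ for some $z\in F(x)$. By (2), $x$ solves (1). □

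The element of this singleton is the degree of the GMQVI. We included the proof because the one in [6] averages two projections, and the projection of a convex set need not be convex.

**Definition 2.3** A set is *computably enumerable* if some algorithm lists its elements. Fix a universal machine that simulates every other machine after a fixed prefix is added to the program. Let $A_p\subset\mathbb Z$ be the set listed by the binary program $p$, and put

$$\kappa(A)=1+\min\{|p|:A_p=A\}.$$

Up to an additive constant, $\kappa(N):=\kappa(\{N\})$ is the Kolmogorov complexity of $N$; see [18].

We call $(f,K)$ *computable* if $(x,z)\mapsto\Pi^f_{K(x)}(z)$ can be evaluated to any accuracy at rational points and has a computable modulus of continuity on bounded sets. By Tarski's decision procedure, this holds if $f$ and $K$ have semialgebraic graphs defined over $\mathbb Q$.

**Lemma 2.2** [13] *A finitely generated group with a computably enumerable set of defining relations embeds in a finitely presented group.*

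**Lemma 2.3** [19, Chap. XI, §3] *Let $E\subset\mathbb R^n$ be compact, $n\ge2$, and suppose that $\mathbb R^n\setminus E$ has exactly one bounded component $U$. Then every continuous mapping $E\to S^{n-1}$ extends continuously to $\mathbb R^n\setminus U$.*

We also use normal forms in free and amalgamated products [20, Chap. IV] and the standard action of braids on the fundamental group of a punctured plane [21, Chaps. 4 and 9].

## 3 Approximate Degrees of the Generalized Mixed Quasi-variational Inequality

We encode the condition $N\in A_p$ first in a group, then in an equation involving braids, and then in a planar set-valued mapping. All constants in Lemmas 3.1–3.3 are absolute.

**Lemma 3.1** *There are a finitely presented group $H$, elements $a,a'\in H$, and words $e_p,e_p'$ of length $O(|p|+1)$, computable from $p$, with the following properties:*

*$(a_1)$ If $N\in A_p$, then $a^Ne_pa^{-N}=a'^{N}e_p'a'^{-N}$.*

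*$(a_2)$ If $a^Ne_pa^{N_2}=a'^{N_3}e_p'a'^{N_4}$ for some integers $N_2,N_3,N_4$, then $N\in A_p$.*

*Proof* In the free group $H_0$ on $a,x_0,x_1,z$, read $p$ as a word $\tilde p$ in $x_0,x_1$, and put $e_p=\tilde pz\tilde p^{-1}$. Let $E$ be generated by all $a^Ne_pa^{-N}$ with $p$ arbitrary and $N\in A_p$. Amalgamate $H_0$ with a primed copy of itself along $E$. By Lemma 2.2, the amalgam embeds in a finitely presented group $H$, and $(a_1)$ holds.

In $(a_2)$, the element $a^Ne_pa^{N_2}$ belongs to both factors, hence to $E$. The normal closure of $z$ in $H_0$ is free on the elements $wzw^{-1}$ with $w\in\langle a,x_0,x_1\rangle$, and $E$ is generated by part of this basis. Thus $N_2=-N$, and $a^Ne_pa^{-N}$ is one of the listed generators. Since $a^N\tilde p$ determines $(N,p)$, we get $N\in A_p$. □

Let $G=H*\langle\tau\rangle$, where $\tau$ has infinite order. Fix a finite presentation of $G$ whose generators $s_1=\tau,s_2,\dots,s_{m-1}$ also generate $G$ as a monoid. For a program $p$, set

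$$k=\lceil\sqrt{|p|+1}\,\rceil,\qquad L=4+(m-1)k.$$

Let $P\subset\mathbb R^2$ consist of the *inner points* $(0,i/(2m))$, $1\le i\le m$, and the *outer points* $o_j=(10j,0)$, $1\le j\le L$. The inner points lie in the unit disc $\mathbb D$. Take the base point $b=(-10,10)$. The group $\mathbb F=\pi_1(\mathbb R^2\setminus P,b)$ is free on

$$y_1,\dots,y_m,h_1,\dots,h_L,$$

the counterclockwise loops around the inner and outer points, joined to $b$ by segments. Put $\zeta=y_1\cdots y_m$ and $\mathbb F_h=\langle h_1,\dots,h_L\rangle$.

We identify a braid of $P$ with the automorphism of $\mathbb F$ that it induces. If $w$ is a product of consecutive generators, the full twist $\Delta[w]$ sends each of these generators $x$ to $wxw^{-1}$ and fixes the others. Two families of braids will be used.

First, identify $\mathbb F_h$ with $\pi_1(\mathbb R^2\setminus\{o_1,\dots,o_L\},0)$ along the segment $[b,0]$. For $\gamma\in\mathbb F_h$, let $\lambda_\gamma$ be the braid that translates $\mathbb D$, together with its inner points, along $\gamma$. This is point pushing with the moving strand replaced by $m$ parallel strands. Hence

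$$\lambda_{\gamma\gamma'}=\lambda_{\gamma'}\lambda_\gamma,\qquad\sigma\lambda_\gamma\sigma^{-1}=\lambda_{\sigma(\gamma)}\tag{3}$$

for every braid $\sigma$ of the outer points alone. A full twist of two bundles of strands consists of a full twist of each and one turn of the first around the second. Therefore

$$\lambda_{h_1h_2}=\Delta[\zeta h_1h_2]\,\Delta[h_1h_2]^{-1}\Delta[\zeta]^{-1}.\tag{4}$$

Modulo the normal closure of $\zeta$,

$$\lambda_\gamma(h_j)\equiv h_j,\qquad\lambda_\gamma(y_i)\equiv\gamma y_i\gamma^{-1}.\tag{5}$$

Indeed, for paths outside $\mathbb D$, killing $\zeta$ amounts to forgetting $\mathbb D$, and the motion drags the path from $b$ to $\mathbb D$ along $\gamma$.

Second, put $\mu_{s_i}=\Delta[y_1\cdots y_i]\,\Delta[y_{i+1}\cdots y_m]^{-1}$. Extend this to a homomorphism $v\mapsto\mu_v$ on the free group $\mathbb F_s$ with basis $s_1,\dots,s_{m-1}$. These braids are supported in $\mathbb D$, so they fix every $h_j$ and commute with every $\lambda_\gamma$. Modulo $\zeta$, the braid $\mu_{s_i}$ conjugates all of $y_1,\dots,y_m$ by $y_1\cdots y_i$.

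We measure braids in *steps*. A step moves the points along pairwise disjoint polygonal arcs, called *tracks*; a track may be a single point. Fix once a decomposition of each $\mu_{s_i}$ into steps inside $\mathbb D$. For $J\subset\{1,\dots,L\}$, consider the polygonal path from $0$ to $(10L+10,0)$ through $(10j,-3)$ for $j\in J$ and through $(10j,3)$ for $j\notin J$. Translation of $\mathbb D$ along this path is one step, because the tracks of the inner points are vertical translates of a graph. Returning along the path for $J=\emptyset$ gives $\lambda_{\gamma_J}$ in two steps, where

$$\gamma_J=\prod_{j\in J}h_j\quad\text{(in increasing order)}.$$

Only these steps and their reverses will be used.

Finally, put $u=h_5y_1$, $\alpha=h_1h_2$ and $\alpha'=h_3h_4$. Let $V_1,\dots,V_{15}$ be, in order, the sets

$$\begin{gathered}\{h_5\zeta\},\ \langle\alpha\rangle,\ \{h_1\},\ \langle\alpha\rangle,\ \langle\alpha'\rangle,\ \{h_3\},\ \langle\alpha'\rangle,\ \{\zeta^{-1}y_1\zeta\},\\ \langle\alpha'\rangle,\ \{h_3^{-1}\},\ \langle\alpha'\rangle,\ \langle\alpha\rangle,\ \{h_1^{-1}\},\ \langle\alpha\rangle,\ \{\zeta^{-1}\}.\end{gathered}$$

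**Lemma 3.2** *There are braids $\beta_1,\dots,\beta_r$, with $O(k)$ steps in total, such that $N\in A_p$ if and only if the equation*

$$w_0uw_0^{-1}\prod_{j=1}^r w_j^{-1}\beta_j(w_j)=v_1\cdots v_{15}\tag{6}$$

*has a solution with $w_j\in\mathbb F$, $v_i\in V_i$ and $v_2=\alpha^N$.*

*Proof* Define a homomorphism $\theta:\mathbb F\to G$ by $\theta(y_1\cdots y_i)=s_i$ for $i<m$, by $\theta(\zeta)=1$, by

$$\theta(h_1)=e_p,\quad\theta(h_2)=e_p^{-1}a,\quad\theta(h_3)=e_p'^{-1},\quad\theta(h_4)=e_p'a',$$

and by letting $\theta(h_5),\dots,\theta(h_L)$ run $k$ times through $s_1,\dots,s_{m-1}$. Then $\theta(u)=\tau^2$, $\theta(\alpha)=a$ and $\theta(\alpha')=a'$.

Every positive word of length at most $k$ in the $s_i$ equals $\theta(\gamma_J)$ for some $J\subset\{5,\dots,L\}$. For $j\le4$, the element $\theta(h_j)$ has length $O(k^2)$. Hence it equals $\theta(\gamma_j)$ for a product $\gamma_j$ of $O(k)$ such elements $\gamma_J$.

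Write $\bar v\in G$ for the value of $v\in\mathbb F_s$. The group

$$\mathcal M=\{(\gamma,v)\in\mathbb F_h\times\mathbb F_s:\theta(\gamma)=\bar v\}$$

is generated by the following pairs:

- $(h_j^{-1}\gamma_j,1)$ for $j\le4$;
- $(h_j,s)$ for $j\ge5$, where $s$ is the letter assigned to $h_j$;
- $(1,v)$ for the defining relators $v$ of $G$.

Indeed, the subgroup that they generate projects onto $\mathbb F_s$, so it contains $(1,v)$ whenever $\bar v=1$. It also projects onto $\mathbb F_h$, so it equals $\mathcal M$.

By (3), $\rho(\gamma,v)=\lambda_\gamma^{-1}\mu_v$ is a homomorphism. Let $\beta_1,\dots,\beta_r$ be the images of the listed pairs. They have $O(k)$ steps in total. By (5), the composition $\theta\circ\rho(\gamma,v)$ agrees with $\theta$ on the $h_j$, and sends $y_i$ to the conjugate of $\theta(y_i)$ by $\theta(\gamma)^{-1}\bar v$. Hence $\theta\circ\beta_j=\theta$ for every $j$.

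Suppose that (6) holds with $v_2=\alpha^N$. Applying $\theta$, we see that $\tau^2$ is conjugate to $\tau X\tau X'$, where $X'\in H$ and

$$X=a^Ne_pa^{N_2}a'^{N_3}e_p'^{-1}a'^{N_4}\in H.$$

If $X\neq1$, then the cyclic reduction of $\tau X\tau X'$ in $H*\langle\tau\rangle$ has two or four syllables, which is impossible. Thus $X=1$, and Lemma 3.1 gives $N\in A_p$.

For the converse, let $[v]$ denote the conjugacy class of $v\in\mathbb F$. Put

$$T_j=\{w^{-1}\beta_j(w):w\in\mathbb F\},\qquad\mathcal R(v)=[v]\,T_1\cdots T_r.$$

The identity

$$w^{-1}\beta_j(w)\,\beta_j(v')=v'\,(wv')^{-1}\beta_j(wv')$$

shows that $T_j[\beta_j(v)]=[v]T_j$. A conjugacy class commutes, as a set, with every subset of $\mathbb F$. Therefore $\mathcal R(\beta_j(v))=\mathcal R(v)$ for all $v$ and $j$. Since $v\in\mathcal R(v)$, we obtain

$$\beta(u)\in\mathcal R(u),\quad\forall\,\beta\in\rho(\mathcal M).\tag{7}$$

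Let $N\in A_p$ and $\gamma=\alpha^Nh_1\alpha^{-N}\alpha'^Nh_3\alpha'^{-N}$. Then $\theta(\gamma)=1$ by Lemma 3.1, so $\lambda_\gamma\in\rho(\mathcal M)$. Let $\sigma_0$ be the half twist $h_2\mapsto h_3$, $h_3\mapsto h_3^{-1}h_2h_3$. The braid $\sigma=\Delta[\alpha]^N\Delta[\alpha']^N\sigma_0$ fixes $h_5$ and the $y_i$, and sends $h_1h_2$ to $\gamma$. By (3) and (4),

$$\lambda_\gamma(u)=\sigma(\lambda_{h_1h_2}(u))=(h_5\zeta)\,\gamma\,(\zeta^{-1}y_1\zeta)\,\gamma^{-1}\zeta^{-1}.$$

This is a product $v_1\cdots v_{15}$ of the required form, and (7) gives (6). □

The next lemma converts (6) into a selection problem.

**Lemma 3.3** *There are constants $c_0\ge1$ and $\eta\in\,]0,1/10[$ such that every $p$ admits a rectangle $R=[0,\ell]\times[0,15]$, with $\ell\le c_0k$, and a mapping*

$$C:R\rightrightarrows[-20,c_0k]\times[-10,10]$$

*with nonempty path-connected values and the following properties:*

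*$(a_1)$ If $x$ is within $\eta$ of $\partial R$ and $z\in C(x)$, then $\|z\|\ge2\eta$.*

*$(a_2)$ Every $N\in A_p$ equals $d(g,\mathrm{int}\,R,0)$ for a continuous selection $g$ of $C$.*

*$(a_3)$ Every $\eta$-approximation $g$ of $C$ on $R$ satisfies $d(g,\mathrm{int}\,R,0)\in A_p$.*

*Proof* We use values in $Y=[-10,10L+20]\times[-10,10]$ and take degrees at $o_1$. A final translation moves $o_1$ to $0$. Loops are parametrized by $[0,1]$ and equal $b$ outside $]1/4,3/4[$.

*Choice of $\eta$.* Represent $\alpha$ and $\alpha'$ by the boundaries $\mathcal T$ and $\mathcal T'$ of triangles in $Y$ with vertex $b$. For $v=1$, for $v=u$ and for each singleton $V_i=\{v\}$, fix a piecewise linear loop $\sigma_v$ in $Y$ representing $v$. These choices do not depend on $p$. Take $\eta$ so small that:

- in every step, the closed $2\eta$-neighborhoods of the tracks are disjoint topological discs in $\mathrm{int}\,Y$;
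- the $2\eta$-neighborhoods of $\mathcal T$ and $\mathcal T'$ miss $P$ and deformation retract onto these curves;
- each $\sigma_v$ has distance greater than $(2+\mathrm{Lip}\,\sigma_v)\eta$ from $P$.

The first condition is uniform in $p$. Indeed, there are finitely many steps inside $\mathbb D$. In the other steps, the moving tracks are polygonal graphs with edges longer than $1$ and slopes at most $1$. They are vertically separated by $1/(2m)$ and stay at distance greater than $1$ from the outer points.

For a configuration or a union of tracks $Z$, put

$$X(Z)=\{z\in Y:\mathrm{dist}(z,Z)\ge2\eta\}.$$

This set is path-connected. Suppose that a step with union of tracks $Z$ leads from $P'$ to $P''$. Then the inclusions of $X(Z)$ into $X(P')$, into $X(P'')$, and into the complements of $Z$, $P'$ and $P''$ are homotopy equivalences. The resulting isomorphism $\pi_1(\mathbb R^2\setminus P',b)\to\pi_1(\mathbb R^2\setminus P'',b)$ is the one induced by the step, because the motion extends to an isotopy supported near $Z$.

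*Near-selections.* Given an $\eta$-approximation, move each of its values a distance $\eta$ towards $b$, stopping if $b$ is reached. We call the resulting continuous mapping $g$ a *near-selection*. Each $g(x)$ is at distance less than $2\eta$ from $C(x')$ for some $x'\in B(x,\eta)$. Moreover, $g(x)=b$ if $C\equiv\{b\}$ on $B(x,\eta)\cap R$.

*Lanes.* A *cell* is a unit square with vertical coordinate $t\in[0,1]$, on which $C=\{b\}$ for $t\notin\,]1/4,3/4[$. For the other $t$, we have $C=X$ in a cell of type $X$, and $C=\{\sigma_v(t)\}$ in a cell of type $\sigma_v$. A *lane* is a horizontal row of cells whose first and last cells have type $X(P)$. On a vertical side shared by two pieces, we use the value from the left.

A lane *realizes* a relation on $\mathbb F$ if two conditions hold. First, any two loops in $X(P)$ with related classes are the left and right sides of a continuous selection on the lane. Second, for every near-selection, the loops on the vertical midlines of the first and last cells have related classes. We need three kinds of lanes.

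(i) Let a braid $\beta$ pass through the configurations $P=P_0,P_1,\dots,P_j=P$, with unions of tracks $Z_1,\dots,Z_j$. The lane with types

$$X(P_0),X(Z_1),X(P_1),\dots,X(Z_j),X(P_j)$$

realizes $v'=\beta(v)$. To build a selection, deform the current loop inside $X(P_{i-1})$ into $X(Z_i)$, keep it unchanged across the next cell, and continue. In the last cell, deform it to the prescribed loop. Conversely, a near-selection avoids $Z_i$ on the midline of the cell of type $X(Z_i)$. It avoids $P_i$ on the cell of type $X(P_i)$ and up to the midlines of its neighbors. Its class is therefore transported by $\beta$.

(ii) The lane with types $X(P),\sigma_v,X(P)$ realizes the single pair $(v,v)$. Indeed, a near-selection avoids $P$ throughout, and its middle loop is within $(2+\mathrm{Lip}\,\sigma_v)\eta$ of $\sigma_v$. Selections are obtained by homotopies in the end cells. In the same way, a middle cell of type $\mathcal T$ or $\mathcal T'$ realizes the identity relation on $\langle\alpha\rangle$ or $\langle\alpha'\rangle$. We call these lanes *tests*.

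(iii) The lane with types $X(P),Y,X(P)$ realizes all of $\mathbb F\times\mathbb F$, since $Y$ is convex. We call it *free*.

Concatenation of lanes composes their relations, and extra cells of type $X(P)$ at the ends have no effect. Cells of type $X(P)$ alone form an *identity lane*.

*Assembly.* A *block* is a stack of fifteen lanes of equal length, numbered upwards. A *junction* is a $1\times15$ rectangle with $C=\{b\}$ within $1/4$ of its top and bottom, and $C=X(P)$ elsewhere. Across a junction, a near-selection preserves the product of the fifteen classes, because it avoids $P$. Conversely, any two stacks of loops in $X(P)$ with the same product are joined by a selection.

Arrange the following pieces from left to right, with a junction between consecutive ones. Unspecified lanes are identity lanes.

1. A column on which $C=\{b\}$.
2. A block whose second lane consists of the test for $1$, a free lane and the test for $u$.
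3. For each $j=1,\dots,r$, a block whose top lane realizes $\beta_j$.
4. A block whose $i$th lane is the test for $V_i$, followed by a free lane if $i\ne2$.

Finish, without a junction, with a column whose second cell has type $\mathcal T$ and whose other cells have type $\{b\}$. The total length is $O(k)$. Near $\partial R$ all values lie in $\mathcal T$, which proves $(a_1)$.

The product of the classes starts at $1$. The second piece changes it to a conjugate of $u$, and every conjugate is possible. The block for $\beta_j$ multiplies it on the right by $w_j^{-1}\beta_j(w_j)$, where $w_j$ is the class entering the top lane, and every $w_j$ is possible. The last block requires the product to be $v_1\cdots v_{15}$ with $v_i\in V_i$. The counterclockwise boundary loop on $\partial R$ then has class $v_2$.

Thus every solution of (6) gives a selection, and every near-selection gives a solution of (6). If $v_2=\alpha^N$, the boundary winds $N$ times around $o_1$. Passing from an approximation to its near-selection does not change this winding number, since the boundary values stay in the open $2\eta$-neighborhood of $\mathcal T$. Lemma 3.2 now gives $(a_2)$ and $(a_3)$. □

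To obtain the right power of $\epsilon$, we fold the long domain and range into balls.

**Lemma 3.4** *Let $n\ge2$ and $\ell\ge1$. There is an orientation-preserving embedding $\psi$ of $Q=[-30,\ell+30]\times[-30,30]^{n-1}$ into $\mathbb R^n$ such that $\psi(0)=0$, $\|\psi\|\le c(n)\ell^{1/n}$, and*

$$\psi(B(x,t))\supset B(\psi(x),t)\quad\text{whenever }B(x,t)\subset Q.$$

*Proof* Take a self-avoiding lattice path through all points of a cubical grid with spacing $400n$ and $\lceil(\ell+60)^{1/n}\rceil+1$ points on each side. Round its corners by quarter circles of radius $100n$. Parametrize part of it by arclength as $\sigma:[-30,\ell+30]\to\mathbb R^n$. Its normal discs of radius $30n$ are disjoint, since they form a straight or bent pipe in the grid cube centered at each vertex. With a positively oriented parallel normal frame $\nu_2,\dots,\nu_n$, put

$$\psi(x)=2\Big(\sigma(x_1)-\sigma(0)+\sum_{i=2}^nx_i\nu_i(x_1)\Big).$$

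On each smooth piece, the partial derivatives are orthogonal and longer than $1$. Thus $\psi$ shortens no curve. Lifting segments that start at $\psi(x)$ gives the inclusion. □

The last lemma compares the degree of the GMQVI with that of an equation.

**Lemma 3.5** *Let $f$ be $l$-Lipschitz on a ball $W\supset\mathbb B$, and let $g:\mathbb B\to\mathbb R^n$ be continuous. Suppose that each $x\in\partial\Omega$ admits $y\in W\cap\mathrm{int}\,K(x)$ with*

$$\langle g(x),x-y\rangle>l\|x-y\|.\tag{8}$$

*Then $g$ and $\Phi_g$ have no zero on $\partial\Omega$, and $d(\Phi_g,\Omega,0)=d(g,\Omega,0)$.*

*Proof* The conditions are convex in $y$ and open in $x$. A partition of unity therefore gives a continuous choice $y(x)$. By (8), the linear homotopy between $g(x)$ and $x-y(x)$ has no zero on $\partial\Omega$.

Fix $x\in\partial\Omega$. Put $q=\Pi^f_{K(x)}(x-g(x))$ and $h(z)=\langle g(x),z-x\rangle+f(z)-f(x)$. Then $h(y(x))<0$. Suppose that $x=tq+(1-t)y(x)$ with $t\in[0,1]$. Then $x\in K(x)$, and (2) gives $h(q)\le-\|q-x\|^2$. Since $h$ is convex and $h(x)=0$, we must have $t=1$ and $q=x$. But then (2) gives $h(y(x))\ge0$, a contradiction. Hence the linear homotopy between $\Phi_g(x)$ and $x-y(x)$ has no boundary zero either. □

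**Theorem 3.1** *Let $n\ge2$. Suppose that $\mathrm{int}\,K(x)\neq\emptyset$ for all $x\in\partial\Omega$ and that some point of $\partial\Omega$ is strictly feasible. There are $M_*,c_1>0$, depending only on $n$, $f$ and $K$, with the following property. Let $A\subset\mathbb Z$ be nonempty and computably enumerable, and let*

$$0<\delta\le\epsilon_A:=c_1\kappa(A)^{-1/(2n)}.$$

*Then there is a polynomial mapping $F$ with rational coefficients such that $\|F\|\le M_*$ on $2\mathbb B$, the number $\epsilon_A$ is admissible for $F$, and*

$$D_\epsilon(F)=A,\quad\forall\,\epsilon\in[\delta,\epsilon_A].$$

*Proof* *Step 1: boundary data.* Choose $\hat x\in\partial\Omega$ and $r_0\in\,]0,1/4[$ such that $B(x,2r_0)\subset K(x)$ for all $x\in\partial\Omega\cap B(\hat x,2r_0)$. A partition of unity and polynomial approximation give a polynomial mapping $s$ with $s(x)\in\mathrm{int}\,K(x)$ on $\partial\Omega$. The image of $\partial\Omega$ under $x-s(x)$ has measure zero. After a small translation, we may therefore assume that $s(x)\ne x$ there.

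Let $W$ be a ball containing $2\mathbb B$ and $s(\partial\Omega)$. Let $l$ be a Lipschitz constant of $f$ on $W$, and put $M_0=l+1$. Writing $x^\circ=x/\|x\|$, define

$$V=\{x:\tfrac12\le\|x\|\le\tfrac54,\ \|x^\circ-\hat x\|\ge r_0\},\qquad F_0(x)=M_0\frac{x^\circ-s(x^\circ)}{\|x^\circ-s(x^\circ)\|}.$$

Choose $\epsilon_0\in\,]0,1/4[$ such that $x'\in V$ and $\|F_0(x')-F_0(x)\|<1/2$ whenever $x\in\partial\Omega\setminus B(\hat x,2r_0)$ and $\|x'-x\|<\epsilon_0$. None of these choices depends on $A$.

*Step 2: passage to dimension $n$.* Let $A=A_p$, and take $R$ and $C$ from Lemma 3.3. On $T=R\times[-1,1]^{n-2}$, put $C'(x,y)=C(x)\times\{y\}$. This mapping has the same three properties. Only $(a_3)$ needs an argument. If $g=(g_1,g_2)$ is an $\eta$-approximation, then $\|g_2(x,y)-y\|<2\eta$, and $g_1(x,y)\ne0$ for $x\in\partial R$. Hence

$$\big(g_1(x,ty),\ tg_2(x,y)+(1-t)y\big),\quad t\in[0,1],$$

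has no zero on $\partial T$. So $g$ has the same degree as $g_1(\cdot,0)$, which is an $\eta$-approximation of $C$.

*Step 3: folding.* Apply Lemma 3.4 with $\ell=c_0k$, and let $\Theta=O(k^{1/n})$ be an integer bound for $\|\psi\|$. Put

$$\varphi=\frac{\psi}{4\Theta},\qquad\epsilon_*=\min\Big\{\epsilon_0,\frac{\eta}{4\Theta}\Big\},\qquad\varphi'=\varphi+\frac{M_0\varphi}{\max\{\|\varphi\|,\epsilon_*\}}.$$

The radial homeomorphism that carries $\varphi$ to $\varphi'$ is the identity plus a monotone mapping, so its inverse is nonexpansive. Consequently, whenever $B(\xi,\eta)\subset Q$,

$$\varphi(B(\xi,\eta))\supset B(\varphi(\xi),\epsilon_*),\qquad\varphi'(B(\xi,\eta))\supset B(\varphi'(\xi),\epsilon_*).\tag{9}$$

Also, $\varphi'(0)=0$ and $\|\varphi'\|\le M_0+1$. By (9) and injectivity, $\|\varphi'(z)\|\ge M_0$ when $\|z\|\ge\eta$.

Let $T^+$ be the box obtained by enlarging $T$ by $1$ on every side, and let $\pi$ be the metric projection onto $T$. Put $\Sigma=\{z:M_0\le\|z\|\le M_0+1\}$. Define on $2\mathbb B$

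$$\mathcal C(x)=\begin{cases}\varphi'(C'(\pi\xi)),&x=\varphi(\xi),\ \xi\in T^+,\\ \{F_0(x)\},&x\in V,\\ \Sigma,&\text{at the other points of }\tfrac54\mathbb B,\\ (M_0+1)\mathbb B,&\tfrac54<\|x\|<\tfrac32,\\ \{0\},&\tfrac32\le\|x\|\le2.\end{cases}$$

All its values are path-connected.

Let $g$ be an $\epsilon_*$-approximation of $\mathcal C$ on $\mathbb B$. On $\partial\Omega$ we have $\|g\|>l$. Condition (8) holds with $y=x-r_0g(x)/\|g(x)\|$ if $\|x-\hat x\|<2r_0$. It holds with $y=s(x)$ otherwise, since then $\|g(x)-F_0(x)\|<1$. Thus Lemma 3.5 applies.

By (9) and property $(a_1)$ of $C'$, all values of $\mathcal C$ at distance less than $\epsilon_*$ from $\mathbb B\setminus\varphi(\mathrm{int}\,T)$ lie in $\Sigma$. Hence $g$ has no zero on that set. Again by (9), the mapping $\tilde g=\varphi'^{-1}\circ g\circ\varphi$ is defined on $T$ and is an $\eta$-approximation of $C'$. Both embeddings preserve orientation, so excision gives

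$$d(\Phi_g,\Omega,0)=d(g,\Omega,0)=d(\tilde g,\mathrm{int}\,T,0)\in A.\tag{10}$$

Conversely, let $N\in A$. A selection of $C'$ of degree $N$ gives a selection of $\mathcal C$ on $\varphi(T^+)\cup V$. Its values on $E=\varphi(\partial T^+)\cup V$ lie in $\Sigma$. The sets $\varphi(T^+)$ and $V$ are disjoint topological balls, so their union has connected complement by Alexander duality. Extend the direction of the selection from $E$ by Lemma 2.3, and its norm by Tietze's theorem. This gives a selection on $\frac54\mathbb B$, which we scale radially to zero. We obtain a continuous selection $g_N$ of $\mathcal C$ on $2\mathbb B$, and $d(\Phi_{g_N},\Omega,0)=N$ by (10).

*Step 4: a single polynomial operator.* Measure distances between graphs by $\max\{\|x-x'\|,\|z-z'\|\}$. Fix a continuous selection $g$ of $\mathcal C$, a number $\delta'>0$, and a finite $\delta'$-net $\{(x_i,z_i)\}$ in the graph of $\mathcal C$. Choose pairwise disjoint balls $B_i\subset2\mathbb B$ on which $\|x-x_i\|<\delta'$ and $\|g(x)-g(x_i)\|<\delta'$.

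Let $\omega_i:[0,1]\to\mathcal C(x_i)$ be a path from $g(x_i)$ to $z_i$. Let $\chi_i$ be a continuous function with range $[0,1]$ and support in $B_i$. On $B_i$, replace $g$ by

$$g(x)-g(x_i)+\omega_i(\chi_i(x)).$$

The new mapping is continuous, and its graph has Hausdorff distance at most $2\delta'$ from that of $\mathcal C$. Taking $\delta'$ small and using the Weierstrass theorem, we obtain a rational polynomial $F$ with

$$\mathrm{dist}_H(\mathrm{gph}\,F|_{2\mathbb B},\mathrm{gph}\,\mathcal C)<\delta.\tag{11}$$

Suppose that $\delta\le\epsilon\le\epsilon_*/2$. Every $g_N$ is an $\epsilon$-approximation of $F$, and every $\epsilon$-approximation of $F$ is an $\epsilon_*$-approximation of $\mathcal C$. Thus $\epsilon$ is admissible and $D_\epsilon(F)=A$. Moreover, $\|F\|\le M_*:=M_0+2$ on $2\mathbb B$.

If $p$ is a shortest program for $A$, then $k\le2\kappa(A)^{1/2}$. Hence $\epsilon_*/2\ge c_1\kappa(A)^{-1/(2n)}$ for a suitable $c_1>0$. □

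For computable data, neither the class of sets nor the exponent in Theorem 3.1 can be improved.

**Theorem 3.2** *Let $(f,K)$ be computable and $M>0$. There is $c_2>0$, depending only on $n,f,K$ and $M$, with the following property. Suppose that $F$ is an operator with $F(2\mathbb B)\subset M\mathbb B$, that $\epsilon$ is admissible for $F$, and that $D_{\epsilon/2}(F)=D_\epsilon(F)=A$. Then $A$ is nonempty and computably enumerable, and*

$$\epsilon\le c_2\kappa(A)^{-1/(2n)}.$$

*Proof* We use the metric of Step 4. Let $j=\lceil16n/\epsilon\rceil$. Let $Z$ consist of the points of $j^{-1}\mathbb Z^{2n}$ within $\epsilon/8$ of the graph of $F$ over $2\mathbb B$. Every point of this graph is within $\epsilon/8$ of $Z$. Choose $t\in j^{-1}\mathbb Z\cap[3\epsilon/4,7\epsilon/8]$, and let $U$ be the open $t$-neighborhood of $Z$.

Every $\epsilon/2$-approximation on $\mathbb B$ has its graph in $U$, and every continuous mapping on $\mathbb B$ with graph in $U$ is an $\epsilon$-approximation. Hence $A$ is the set of degrees $d(\Phi_g,\Omega,0)$ of the mappings $g$ with graph in $U$. Since $U$ is open and the degree is locally constant, rational polynomials $g$ already give all of $A$.

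List these polynomials, deciding by Tarski's procedure whether the graph lies in $U$. For each of them, $\Phi_g$ is computable and has no boundary zero. We can therefore find a positive lower bound for $\|\Phi_g\|$ on $\partial\Omega$, and compute the degree from a sufficiently close piecewise linear approximation. This algorithm lists $A$. Its input $(j,t,Z)$ takes $O(j^{2n})$ bits, so $\kappa(A)=O(\epsilon^{-2n})$. □

**Remark 3.1** In [6], approximate selections are defined on all of $\mathbb R^n$, although only their values on $\mathrm{cl}\,\Omega$ enter the degree.

(1) Theorem 3.1 also holds for such global approximations, once $F$ is continued outside $2\mathbb B$ as a constant along each ray. Indeed, $\|F\|<\delta$ there by (11), so the $g_N$, extended by zero, are global $\delta$-approximations.

(2) Theorem 3.2 needs a bounded domain. Take $K\equiv\mathbb R^2=\mathbb C$, $f=0$ and $F(x)=(x/\max\{|x|,1/2\})^N$ with $N\ge1$. A global $1/4$-approximation has no zero outside $\Omega$ and is close to $F$ on a large circle. It has degree $N$, however large $\kappa(N)$ is.

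## 4 Applications

We now return to the two thresholds in Lemma 3.2 of [6]. We first decide when the absence of boundary solutions is enough to determine the degree.

**Theorem 4.1** *Suppose that $\mathrm{int}\,K(x)\ne\emptyset$ for all $x\in\partial\Omega$. The following assertions are equivalent:*

(a) *$D_\epsilon(F)$ is a singleton for every operator $F$ and every $\epsilon$ admissible for $F$.*

(b) *Either $n=1$, or no point of $\partial\Omega$ is strictly feasible.*

*Proof* If (b) fails, apply Theorem 3.1 with $A=\{0,1\}$.

If $n=1$, then $F(B(x,\epsilon))$ is connected, because $F$ is upper semicontinuous with connected values. So it is an interval. The $\epsilon$-approximations therefore form a convex set, and homotopy invariance gives (a).

If no boundary point is strictly feasible, choose a continuous $s(x)\in\mathrm{int}\,K(x)$ on $\partial\Omega$. For $0\le t<1$, the point $t\,\Pi^f_{K(x)}(x-g(x))+(1-t)s(x)$ lies in $\mathrm{int}\,K(x)$ and thus differs from $x$. Every $\Phi_g$ without boundary zeros therefore has the degree of $x-s(x)$. □

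Next, we find the largest possible second threshold for a prescribed degree. Let $E_M(N)$ be the supremum of $\bar\epsilon(F)$ over the operators with $F(2\mathbb B)\subset M\mathbb B$ for which the GMQVI has no solution on $\partial\Omega$ and has degree $N$.

**Theorem 4.2** *Under the assumptions of Theorem 3.1, let $(f,K)$ be computable and $M\ge M_*$. Then*

$$c_1\kappa(N)^{-1/(2n)}\le E_M(N)\le c_2\kappa(N)^{-1/(2n)},\quad\forall\,N\in\mathbb Z.$$

*Proof* Theorem 3.1 with $A=\{N\}$ gives the lower bound. If the GMQVI has degree $N$ and $\epsilon<\bar\epsilon(F)$, then $D_{\epsilon/2}(F)=D_\epsilon(F)=\{N\}$. Theorem 3.2 gives the upper bound. □

**Corollary 4.1** *Under the assumptions of Theorem 4.2, $E_M(N)\to0$ as $N\to\infty$, but no computable sequence of rational numbers tending to zero bounds $E_M(N)$ from above.*

*Proof* There are finitely many programs of each length, so $\kappa(N)\to\infty$. Suppose that $E_M(N)\le t_N$ for a computable sequence $t_N\to0$. Let $N_j$ be the first positive integer with $t_{N_j}<1/j$. Then $\kappa(N_j)=O(\log j)$, while Theorem 4.2 gives $\kappa(N_j)\ge(c_1j)^{2n}$. This is impossible for large $j$. □

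The threshold of an individual problem cannot be computed either, even approximately.

**Theorem 4.3** *Under the assumptions of Theorem 3.1, fix an integer $q\ge1$. There is no algorithm that, given a rational polynomial mapping $F$ for which (1) has no solution on $\partial\Omega$, returns a rational number in $[\bar\epsilon(F)/q,\bar\epsilon(F)]$.*

*Proof* Given a Turing machine, compute a program $p$ that lists $0$, and also lists $1$ if the machine halts. Consider the mapping $\mathcal C$ constructed for $p$ in the proof of Theorem 3.1.

The finitely many choices that do not depend on $p$ can be made with rational data. They are the presentation of $G$, the steps inside $\mathbb D$, the test loops, $\eta$, and the data of Step 1. The rest of the definition of $\mathcal C$ is explicit. Thus, from $p$, we can compute the rational number $\epsilon_*$ and finite sets that approximate $\mathrm{gph}\,\mathcal C$ to any prescribed Hausdorff accuracy.

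Put $\delta=\epsilon_*/(4q)$. Search through rational polynomials, at increasing accuracy, until (11) is verified. The search ends by Step 4. If the machine does not halt, then $\bar\epsilon(F)\ge\epsilon_*/2=2q\delta$. If it halts, then $D_\delta(F)=\{0,1\}$, so $\bar\epsilon(F)\le\delta$. The proposed algorithm would therefore decide the halting problem. □

We finish with the data used in Sect. 3 of [6] to illustrate the normalization property.

**Example 4.1** Let $n=2$, $f(x)=\|x\|^2$ and $K(x)=\{y:\|y\|\le\|x\|+2\}$. These data are semialgebraic over $\mathbb Q$, and every point of $\partial\Omega$ is strictly feasible.

By Theorem 3.1, there are a planar polynomial operator and an admissible $\epsilon$ for which the approximate degrees are exactly the prime numbers. For another fixed operator and $\epsilon$, they form the halting set. No algorithm then decides whether a given integer is the degree of some $\Phi_g$.

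By Theorem 4.2, $E_M(N)$ has order $\kappa(N)^{-1/4}$ when $M\ge M_*$. Counting programs shows that this order is $(\log X)^{-1/4}$ for most $N\in\{1,\dots,X\}$. On the other hand, if $N$ is a tower of $j\ge2$ twos, then $E_M(N)$ is at least a constant multiple of $(\log j)^{-1/4}$.
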